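# Sharp Minimax Tests of the Dimension of an Inverse Regression under a Bound on the Error Covariance

Claude

*Autonomous unpublished manuscript*

*Abstract:* Tests of dimension in inverse regression ask whether a $q\times p$ matrix, obtained by applying a linear smoother to $p$ predictors, has a mean of rank at most $k$. We determine how far the standardized mean must be from this hypothesis for the departure to be detectable. The responses are grouped into cells of at least two observations, and the errors are independent with covariance matrices below a known bound. They may be heteroskedastic and need only two moments. For $k\le\min(p,q)/2$, the minimax squared distance is of order $\sqrt{pq}\,(k+1)/\log^2(k+2)$. If $k$ and the cell sizes tend to infinity with $k=o(\min(p,q))$, it is asymptotic to $(\pi^2/4)\sqrt{pq}\,k/\log^2k$. The lower bounds already hold for normal errors with known covariance. In the normal case and the same asymptotic regime, the usual chi-square statistic needs a squared distance of order at least $\sqrt{pq}\,k$.

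*Key words and phrases:* Characteristic polynomial, dimension reduction, heteroskedasticity, inverse regression, minimax testing, rank test.

## 1. Introduction

A regression of $Y$ on $\mathbf X\in\mathbb R^p$ can often be described by a few linear combinations of the predictors, in the sense that

$$Y\perp\!\!\!\perp \mathbf X\mid\boldsymbol\eta^T\mathbf X. \tag{1}$$

The smallest column space of such a matrix $\boldsymbol\eta$, when it exists, is the central subspace $S_{Y|\mathbf X}$. Its dimension is the structural dimension of the regression (Cook (1998)).

Li (1991) tested this dimension by slicing the inverse regression curve $\mathrm E(\mathbf X|Y)$. Bura (2003) replaced slicing by a general linear smoother evaluated at $q$ points, aiming at a test that needs only second moments and tolerates heteroskedasticity. Both tests use the sum $\Lambda_k$ of all but the $k$ largest squared singular values of a standardized matrix, and Bura compared their power by simulation. This leaves open how much power is available to any test under such weak assumptions, and whether $\Lambda_k$ achieves it.

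We answer these questions in the minimax sense, for grouped responses and independent errors whose covariance matrices have a known upper bound. The departure from the null hypothesis is measured by the population version of $\Lambda_k$, which is the squared distance from the standardized mean matrix to the matrices of rank at most $k$. When $k$ and the group sizes grow and $k=o(\min(p,q))$, the detection boundary is

$$\frac{\pi^2}{4}\,\frac{k\sqrt{pq}}{\log^2k}. \tag{2}$$

The order of magnitude is correct in finite samples for $2\le k\le\min(p,q)/2$. No eigenvalue gap and no bound on the signal are assumed. Normal errors are least favorable, even for the constant in (2), and in this asymptotic regime $\Lambda_k$ misses the boundary by a factor of order at least $\log^2k$.

The tests use an unbiased estimate of the characteristic polynomial of the signal. Its relative variance satisfies an explicit bound that involves only second moments of the errors.

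Earlier work is reviewed in Section 2. Section 3 gives the model and the main theorem. The tests are constructed in Section 4, and the lower bounds are derived in Section 5. Section 6 is a discussion. The longer proofs are in the Appendix.

## 2. Background: Inverse Regression and Rank Tests

Suppose that $\mathrm E(\mathbf X|\boldsymbol\eta^T\mathbf X)$ is linear for a basis $\boldsymbol\eta$ of the central subspace. Then the centered inverse regression curve lies in $\mathrm{Cov}(\mathbf X)S_{Y|\mathbf X}$ (Li (1991)). A lower bound on the dimension of the curve is therefore a lower bound on the structural dimension, and the problem becomes one of testing the rank of a matrix.

For fixed dimensions the null theory of rank tests is well developed. See Anderson (1951), Eaton and Tyler (1994), Bura and Cook (2001), Bura and Yang (2011), and Chen and Fang (2019).

In high dimensions, a signal of fixed rank in standard noise produces outlying singular values only when its squared singular values exceed $\sqrt{pq}$ (Benaych-Georges and Nadakuditi (2012)). Weaker signals still carry information. Onatski, Moreira and Hallin (2014) studied their detection against pure noise, and Jung, Chung and Lee (2023) tested their number when they have a common known strength. Cai, Ma and Wu (2015) found the rate for exact rank recovery in sparse spiked covariance models. Carpentier and Nickl (2015) found separation rates for the null hypothesis of rank zero in trace regression, and pointed to the difficulty of composite rank hypotheses.

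The closest work is that of Thépaut and Verzelen (2021). Following Kong and Valiant (2017), they used unbiased moment estimates and polynomial approximation to estimate Schatten norms and singular values under normal noise. They obtained logarithmic gains, with errors that scale with $\min(p,q)$ and not with a hypothesized rank. The vector analogue of our problem, testing sparsity, was solved up to constants by Carpentier and Verzelen (2019). We know of no earlier determination of the separation rate for a growing rank, even with normal errors.

Several ideas are borrowed. The duality between polynomial approximation and moment matching goes back to Lepski, Nemirovski and Spokoiny (1999), and Wu and Yang (2019) applied it to the support size of a distribution. Bordenave, Chafaï and García-Zelada (2022) showed how to study a random matrix with only two moments through its characteristic polynomial. Chen, Cheng and Fan (2021) and Bao, Cheong, Li and Qiu (2026) used asymmetric arrangements of the data to remove the bias caused by heteroskedasticity.

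## 3. The Testing Problem

Partition the range of $Y$ into fixed cells, and condition on the cell to which each observation belongs. Discard cells with fewer than two observations, and let $n_1,\dots,n_H$ be the remaining counts. The cells may be very narrow. Our only distributional assumption is that the predictors $\mathbf X_{hi}$, $1\le i\le n_h$, $1\le h\le H$, are independent with

$$\mathrm E(\mathbf X_{hi})=\boldsymbol\mu_h,\qquad \mathrm{Cov}(\mathbf X_{hi})\preceq\boldsymbol\Sigma_0, \tag{3}$$

where $\boldsymbol\Sigma_0$ is known and positive definite. The covariance matrices themselves are unknown and may differ. Some restriction of this kind is needed for finite-sample inference on means (Bahadur and Savage (1956)). After a linear transformation we take $\boldsymbol\Sigma_0=\mathbf I_p$.

Let $\boldsymbol\mu$ be the $H\times p$ matrix with rows $\boldsymbol\mu_h^T$, and let $d$ be the dimension of their affine span. Under the linearity condition, $d\le\dim S_{Y|\mathbf X}$.

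A centered linear smoother is a $q\times H$ matrix $\mathbf W$ of rank $q$ with $\mathbf W\mathbf 1=\mathbf 0$, to be applied to the cell means. It may depend on the counts. Slicing has this form, as do binned kernel, spline and local polynomial smoothers. Put $\mathbf D=\mathrm{diag}(n_h-1)$. Multiplying $\mathbf W$ on the left by a nonsingular matrix, we arrange that $\mathbf W\mathbf D^{-1}\mathbf W^T=\mathbf I_q$. The standardized mean matrix is $\mathbf M=\mathbf W\boldsymbol\mu$, and $\mathrm{rank}(\mathbf M)\le d$.

Let $\theta_1\ge\theta_2\ge\cdots$ be the eigenvalues of $\mathbf M^T\mathbf M/\sqrt{pq}$, followed by zeros, and set

$$\delta_k=\sum_{j>k}\theta_j .$$

Thus $\sqrt{pq}\,\delta_k$ is the squared Frobenius distance from $\mathbf M$ to the matrices of rank at most $k$.

Fix $\alpha\in(0,1/2)$. Let $\delta_k^*$ be the infimum of the numbers $\delta$ for which some test has, over all laws satisfying (3), rejection probability at most $\alpha$ when $d\le k$ and at least $1-\alpha$ when $\delta_k\ge\delta$. The test may use all the data. Define $\delta_k^N$ in the same way for the submodel $\mathbf X_{hi}\sim N(\boldsymbol\mu_h,\mathbf I_p)$. In that submodel the linearity condition holds and $d$ is the structural dimension.

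**Theorem 1.** (a) *There are $c,C>0$, depending only on $\alpha$, such that for all counts $n_h\ge2$, all smoothers and all $0\le k\le\min(p,q)/2$,*

$$c\,\frac{k+1}{\log^2(k+2)}\le\delta_k^N\le\delta_k^*\le C\,\frac{k+1}{\log^2(k+2)}.$$

*The upper bound holds for every $k\geq 0$.*

(b) *If $k\to\infty$, $k/\min(p,q)\to0$ and $\min_hn_h\to\infty$, then both $\delta_k^N$ and $\delta_k^*$ equal*

$$\Big(\frac{\pi^2}{4}+o(1)\Big)\frac{k}{\log^2k}.$$

*The upper bound does not require $\min_hn_h\to\infty$.*

There is no restriction on $p/q$. As an example, in the setting of (b) the hypothesis $d\le k$ can be rejected when $2k$ of the $\theta_j$ equal $3/\log^2k$. These values are far below the outlier threshold $\theta=1$.

From now on $L=\log k$. The letters $c$ and $C$ denote positive constants that may depend on $\alpha$ and on parameters declared fixed, but on nothing else.

## 4. Tests for Dimension

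### 4.1. An unbiased characteristic polynomial

For complex $x$, let

$$F(x)=\det\Big(\mathbf I_p+\frac{x}{\sqrt{pq}}\mathbf M^T\mathbf M\Big)=\prod_j(1+x\theta_j).$$

Each $\boldsymbol\mu_h$ enters $\mathbf M$ through a matrix of rank one, so every minor of $\mathbf M$ is affine in $\boldsymbol\mu_h$. By the Cauchy–Binet formula, $F(x)$ has degree at most two in each $\boldsymbol\mu_h$. Define $\widehat F(x)$ by replacing, in every monomial and for every $h$, the factor of degree one or two in $\boldsymbol\mu_h$ according to

$$\mu_{ha}\mapsto\frac1{n_h}\sum_iX_{hia},\qquad \mu_{ha}\mu_{hb}\mapsto\frac{1}{n_h(n_h-1)}\sum_{i\ne j}X_{hia}X_{hjb}.$$

Then $\mathrm E\widehat F(x)=F(x)$ and $\widehat F(0)=1$. The next theorem, proved in the Appendix, is the only fact about the errors that the tests need beyond unbiasedness.

**Theorem 2.** *Assume* (3) *and $F(x)\ne0$. Put*

$$\beta=\sum_j\big(|1+x\theta_j|^{-2}-1\big)_+,\qquad \gamma=\sum_j\frac{|x|\theta_j}{|1+x\theta_j|^2},$$

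*and let $u=|x|^2(1+\beta/p)(1+\beta/q)$ and $v=2|x|\gamma/\sqrt{pq}$. If $\sqrt u+v<1$, then*

$$\mathrm E\big|\widehat F(x)/F(x)\big|^2\le\{(1-v)^2-u\}^{-2}. \tag{4}$$

If $\mathrm{Re}\,x\ge0$, then $\beta=0$ and $\gamma\le\min(p,q)/2$. Hence, for every $p$, $q$ and $\mathbf M$,

$$\mathrm E\big|\widehat F(x)/F(x)-1\big|^2\le(1-2|x|)^{-2}-1,\qquad \mathrm{Re}\,x\ge0,\ |x|<1/2. \tag{5}$$

### 4.2. A finite-sample test

Put $\varepsilon_0=18^{-4}/16$, and choose $x_0\in(0,1/4)$ with $(1-4x_0)^{-2}-1=\alpha\varepsilon_0^2$. Let $t_j=x_0\theta_j/(1+x_0\theta_j)\in[0,1)$ and $m_r=\sum_jt_j^r$. Then

$$\log\frac{F(x_0(1+s))}{F(x_0)}=\sum_{r\ge1}(-1)^{r-1}\frac{m_r}{r}s^r.$$

Define $\widehat m_r$ by the same expansion of $\widehat F$, with $\widehat m_r=0$ if $\widehat F(x_0)=0$.

Write $\psi(s)=\widehat F(x_0(1+s))/F(x_0(1+s))-1=\sum_{r\ge0}a_rs^r$. By (5), Parseval's identity and Markov's inequality, the event $\mathcal E=\{\sum|a_r|^2\le\varepsilon_0^2\}$ has probability at least $1-\alpha$. On $\mathcal E$, for $|s|\le1/2$, we have $|\psi(s)|\le2\varepsilon_0/\sqrt3$ and so $|\log(1+\psi(s))|\le2\varepsilon_0$. Cauchy's estimate gives $|\widehat m_r-m_r|\le2\varepsilon_0r2^r$ for all $r\geq1$.

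Let $\mathcal P_l$ be the set of polynomials $P(t)=\sum_{r=1}^lc_rt^r$ with $0\le P\le1$ on $[0,1]$. Bernstein's bound on the growth of a polynomial off an interval gives $|P(t)|\le(2|t|+2|t-1|)^l\le18^l$ on $|t|=4$. Thus $|c_r|\le18^l4^{-r}$, and on $\mathcal E$,

$$\Big|\sum_rc_r\widehat m_r-\sum_jP(t_j)\Big|\le e_l:=\tfrac14\,18^{\,l-4}\qquad\text{for all } l \text{ and all } P\in\mathcal P_l. \tag{6}$$

Define

$$\widehat d=\sup_{l\ge1}\ \sup_{P\in\mathcal P_l}\Big(\sum_rc_r\widehat m_r-e_l\Big).$$

On $\mathcal E$ we have $\widehat d\le\mathrm{rank}(\mathbf M)\le d$, so $\widehat d$ is a lower confidence bound for $d$ at every sample size. Also on $\mathcal E$, we have $\widehat d>k$ unless

$$\sum_jP(t_j)\le k+2e_l\qquad\text{for all } l\text{ and all }P\in\mathcal P_l. \tag{7}$$

**Lemma 1.** *If* (7) *holds, then $\sum_j\min(1,\theta_j)\le C(k+1)$ and $\delta_k\le C(k+1)/\log^2(k+2)$. Moreover, for large $k$ and all $A\ge1$,*

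$$\sum_{j>k}(L^2\theta_j-A)_+\le Ck\,(A^{-1}+L^{-1}). \tag{8}$$

**Proof.** The first claim follows from $P(t)=t$. Let $N(a)=\#\{j:\theta_j\ge a\}$, so that

$$\sum_{j>k}(\theta_j-b)_+=\int_b^\infty(N(a)-k)_+\,da .$$

Taking $P(t)=1-(1-t)^4$ gives $N(a)-k\le1/2+N(a)(1+x_0a)^{-4}$. The left side is an integer, and $N(1)\le C(k+1)$. Therefore

$$(N(a)-k)_+\le C(k+1)a^{-4},\qquad a\ge1. \tag{9}$$

It follows that $\delta_k\le C(k+1)$, which settles bounded $k$.

For large $k$, take $m=\lfloor L/12\rfloor\geq2$ and

$$P(\sin^2\phi)=1-\Big(\frac{\sin m\phi}{m\sin\phi}\Big)^4,\qquad 0\le\phi\le\pi/2 .$$

Then $P\in\mathcal P_{2m-2}$, $2e_{2m-2}\le\sqrt k$, and $P(t)\ge1-(m^2t)^{-2}$. Also $P(t)\ge c\min(1,m^2t)$. For $m^2t\ge2$ this is clear. For $m^2t<2$ we have $m\phi<\pi$, and

$$0\le\frac{\sin m\phi}{m\sin\phi}=\frac1m\sum_{i=0}^{m-1}\cos\{(m-1-2i)\phi\}\le1-cm^2\phi^2 .$$

The second lower bound on $P$ and (7) give

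$$\sum_j\min(1,L^2\theta_j)\le Ck. \tag{10}$$

In particular $N(L^{-2})\le Ck$. The first lower bound on $P$ then gives, for $L^{-2}\le a\le1$,

$$N(a)-k\le\sqrt k+CN(a)(L^2a)^{-2}\le Ck(L^2a)^{-2}.$$

With (9) and the monotonicity of $N$, we obtain $(N(a)-k)_+\le Ck\min(L^{-4},a^{-4})$ for $a\ge1$. Integration proves (8). Adding (10) to (8) with $A=1$ bounds $\delta_k$. ∎

The test that rejects when $\widehat d>k$ therefore proves the upper bound in Theorem 1(a). For a given $k$, only the three polynomials in the proof are needed.

### 4.3. A test attaining the exact constant

The preceding test uses $\widehat F$ near one point. To reach the exact constant we use it on nearly the whole unit disc. The following lemma is proved in the Appendix.

**Lemma 2.** *Fix $0<\kappa<4/\pi$, $s>0$ and $C_0$, and put $y=\kappa\sqrt s/2$. Let $k\to\infty$ with $k=o(\min(p,q))$. There are functions $f=f_k:[0,\infty)\to[0,1]$ with*

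$$f(0)=0,\qquad f(\theta)\ge\tanh^2y\,\min(1,L^2\theta/s),$$

*and statistics $T_s$ such that $T_s=\sum_jf(\theta_j)+o_P(k)$, uniformly over laws satisfying* (3) *and $\sum_j\min(1,\theta_j)\le C_0k$.*

**Proof of the upper bound in Theorem 1(b).** Fix $a>\pi^2/4$, and choose $\kappa<4/\pi$ and $\epsilon>0$ with $a\ge4/\kappa^2+3\epsilon$. Construct $\widehat d$ with $\alpha/2$ in place of $\alpha$. Choose $A$ so that the right side of (8) is at most $\epsilon k$ for large $k$.

Let $\mathcal S$ be the set of multiples of $\epsilon$ in $(0,A+\epsilon]$. Put $\tau=\min_{s\in\mathcal S}\epsilon\tanh^2y/(2s)$, where $y=\kappa\sqrt s/2$. Reject when

$$\widehat d>k\quad\text{or}\quad\max_{s\in\mathcal S}T_s>(1+\tau)k .$$

Under the null hypothesis $\sum_jf(\theta_j)\le k$, so the size is at most $\alpha/2+o(1)$.

Now let $\delta_k\ge ak/L^2$. If (7) fails, the test rejects on $\mathcal E$. If (7) holds, Lemma 1 shows that Lemma 2 applies. Put $s_j=L^2\theta_j$ and $s_*=\min(s_{k+1},A)$. By (8),

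$$\sum_j\min(s_j,s_*)=ks_*+\sum_{j>k}\min(s_j,A)\ge k(s_*+a-\epsilon).$$

Take $s\in\mathcal S\cap(s_*,s_*+\epsilon]$. Then $\sum_j\min(s_j,s)\ge k(s+4/\kappa^2+\epsilon)$, and the corresponding $f$ satisfies

$$\sum_jf(\theta_j)\ge k\tanh^2y\,\Big(1+\frac1{y^2}+\frac\epsilon s\Big)\ge k(1+2\tau).$$

The last step uses $1+y^{-2}\ge1+\sinh^{-2}y=\coth^2y$. In either case the power is at least $1-\alpha/2-o(1)$. ∎

## 5. Lower Bounds

### 5.1. Arbitrary tests

Consider the matrix model

$$\mathbf Z=\mathbf M+\mathbf E, \tag{11}$$

where $\mathbf E$ has independent standard normal entries. This is the limiting model behind the test of Bura (2003). Write $\delta_k^0(p,q)$ for its minimax separation, with null hypothesis $\mathrm{rank}(\mathbf M)\le k$.

Given $\mathbf M$, take $\boldsymbol\mu=\mathbf D^{-1}\mathbf W^T\mathbf M$ in the normal submodel. Then $\mathbf W\boldsymbol\mu=\mathbf M$ and $d=\mathrm{rank}(\mathbf M)$. The matrix $\bar{\mathbf X}$ of cell means is sufficient. The matrix $\mathbf D^{1/2}\bar{\mathbf X}$ has mean $\mathbf D^{-1/2}\mathbf W^T\mathbf M$, and its entries are independent with variances at least $\lambda=1-1/\min_hn_h\ge1/2$. Since $\mathbf D^{-1/2}\mathbf W^T$ has orthonormal columns, the data can be simulated from $\mathbf M+\sqrt\lambda\,\mathbf E$. Hence

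$$\delta_k^N\ge\lambda\,\delta_k^0(p,q). \tag{12}$$

The bound on $\delta_k^0$ rests on two priors of small rank whose mixtures are extremely close. They are constructed in the Appendix.

**Lemma 3.** *Fix $y>0$ and $\kappa>4/\pi$, and put $\theta_*=4y^2/(\kappa L)^2$. There are integers $r_0\sim L^5$ and $r_1\sim L^5\coth^2y$, and priors $\pi_0,\pi_1$ on $q\times p$ matrices, with the following properties as $k\to\infty$, uniformly in $p,q\ge k$.*

(i) *Under $\pi_i$, $\mathrm{rank}(\mathbf M)\le r_i$.*

(ii) *With $\pi_1$-probability $1-o(1/k)$, at least $(1-o(1))r_1$ squared singular values of $\mathbf M$ exceed $(1-o(1))\theta_*\sqrt{pq}$.*

(iii) *The laws of $\mathbf M+\mathbf E$ under the two priors are at total variation distance $o(1/k)$.*

**Proof of the lower bounds in Theorem 1.** Suppose first that $\min(p,q)\ge4k\coth^2y$. Put $B=\lfloor k/r_0\rfloor$, $p'=p-Br_1$ and $q'=q-Br_1$. For large $k$ we have $p'\ge p/2$ and $q'\ge q/2$, and Lemma 3 applies in dimensions $p',q'$.

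For $0\le b\le B$, draw independent matrices $\mathbf M_1,\dots,\mathbf M_b$ from $\pi_1$ and $\mathbf M_{b+1},\dots,\mathbf M_B$ from $\pi_0$. Pool their nonzero singular values. Let $\mathbf M$ be the $q\times p$ matrix with these singular values and independent Haar distributed left and right singular vectors. Let $P^{(b)}$ be the law of $\mathbf M+\mathbf E$.

Both $P^{(b-1)}$ and $P^{(b)}$ arise by applying one and the same randomization to the noisy version of $\mathbf M_b$. Place that matrix in one corner, and place the other singular values on the diagonal of the opposite $Br_1\times Br_1$ corner. Add standard noise outside the first corner, and multiply on both sides by Haar orthogonal matrices. By (iii), $P^{(0)}$ and $P^{(B)}$ are therefore at distance $B\cdot o(1/k)=o(1)$.

Under $P^{(0)}$ the rank is at most $k$. Under $P^{(B)}$, property (ii) and the identity $\coth^2y-1=\sinh^{-2}y$ show that, with probability tending to one, $\delta_k$ is at least

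$$(1-o(1))\,\frac4{\kappa^2}\,\frac{y^2}{\sinh^2y}\,\sqrt{\frac{p'q'}{pq}}\;\frac k{L^2}. \tag{13}$$

At this separation the maximal error probabilities of any test sum to at least $1-o(1)>2\alpha$. So (13) is a lower bound for $\delta_k^0(p,q)$. In part (b), $p'q'/(pq)\to1$ and $\lambda\to1$. Letting $y\downarrow0$ and $\kappa\downarrow4/\pi$ completes that part.

For part (a), let $j\le k\le\min(p,q)/2$ and consider $\mathbf M=\mathrm{diag}(t\mathbf I_j,\mathbf M')$. Its squared distance from rank $k$ is at least the smaller of $t^2$ and the squared distance of $\mathbf M'$ from rank $k-j$. Taking $t$ large gives

$$\delta_k^0(p,q)\ge\tfrac12\,\delta_{k-j}^0(p-j,q-j).$$

For large $k$, choose $k-j=\lfloor k/(4\coth^21)\rfloor$ and use (13) with $y=1$ and $\kappa=2$.

For bounded $k$, choose $j=k$. It remains to show that $\delta_0^0(p,q)\ge c$ for all $p,q\geq1$. Give $\mathbf M$ independent entries $\pm\delta^{1/2}(pq)^{-1/4}$ with fair signs, so that $\delta_0=\delta$. The chi-square divergence of the mixture from pure noise is $\cosh^{pq}(\delta/\sqrt{pq})-1\le e^{\delta^2/2}-1$. This is small when $\delta$ is a small constant, and (12) finishes the proof. ∎

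### 5.2. The chi-square statistic

In model (11), let $\Lambda_k$ be the sum of all but the $k$ largest squared singular values of $\mathbf Z$.

**Proposition 1.** *Let $k\to\infty$ with $k=o(\min(p,q))$. Any level $\alpha$ test that rejects when $\Lambda_k$ exceeds a nonrandom critical value has power tending to zero when $\sum_j\theta_j\le k/2$. This includes alternatives with $\delta_k=k/4$.*

**Proof.** As the $k$ nonzero singular values of a null matrix tend to infinity, $\Lambda_k$ tends in law to $\chi^2_{(p-k)(q-k)}$ (Eaton and Tyler (1994)). So the critical value is at least $(p-k)(q-k)-2\sqrt{pq}$.

Let $\sigma_i$ be the $\min(p,q)$ singular values of $\mathbf E$. Every subsequential limit of the empirical distribution of $(\sigma_i^2-p-q)/\sqrt{pq}$ has support $[-2,2]$ (Marchenko and Pastur (1967), Bai and Yin (1988)). Hence $\sigma_k^2\ge p+q+\sqrt{pq}$ with probability tending to one.

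Let $\boldsymbol\Pi$ project onto the orthogonal complement of the first $k$ left singular vectors of $\mathbf E$. By orthogonal invariance, the entries of $\boldsymbol\Pi\mathbf E$ are centered and uncorrelated, with variances at most one. Thus $\langle\boldsymbol\Pi\mathbf E,\mathbf M\rangle=O_P(\|\mathbf M\|_F)$, and

$$\Lambda_k\le\|\boldsymbol\Pi\mathbf Z\|_F^2\le pq-k(p+q)-\tfrac12k\sqrt{pq}+o_P(k\sqrt{pq}).$$

This is below the critical value with probability tending to one. For the last claim take $\theta_1=\dots=\theta_{2k}=1/4$ and the other $\theta_j$ zero. ∎

## 6. Discussion

Theorem 1 gives a criterion for the number and placement of the evaluation points, a question raised by Bura (2003). Let $n=\sum_h(n_h-1)$, and let $\lambda_j$ be the eigenvalues of $\mathbf M^T\mathbf M/n$. This is the covariance matrix of the part of the inverse regression curve that the smoother retains. In the setting of Theorem 1(b), the boundary is

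$$n\sum_{j>k}\lambda_j\sim\frac{\pi^2}{4}\,\frac{k\sqrt{pq}}{\log^2k}.$$

Smoothers should therefore be compared through $q^{-1/2}\sum_{j>k}\lambda_j$. We have not studied data-driven choices.

The bound $\boldsymbol\Sigma_0$ need not be accurate, since it is never subtracted from anything. Suppose that the errors have a common covariance $\boldsymbol\Sigma$, and that an independent estimate satisfies $\|\boldsymbol\Sigma^{-1/2}\widehat{\boldsymbol\Sigma}\boldsymbol\Sigma^{-1/2}-\mathbf I\|\to0$ in probability, in operator norm and at any rate. Then $\boldsymbol\Sigma_0=(1+\epsilon)\widehat{\boldsymbol\Sigma}$ satisfies (3) with probability tending to one. Each $\theta_j$ changes only by a factor $1+O(\epsilon)$.

Exact evaluation of $\widehat F$ may be very expensive. A cheap substitute is $\det(\mathbf I+x\mathbf Z_1^T\mathbf Z_2/\sqrt{pq})$, where $\mathbf Z_1$ and $\mathbf Z_2$ are obtained by smoothing the means of the two halves of each cell. As noted after the proof of Theorem 2, it gives the same upper bounds with the separation doubled.

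The numerical constants in Section 4.2 are very conservative, and practical calibration remains to be done. The exact constant when $k$ is proportional to $\min(p,q)$ is open, as is the rate when $k$ is close to $\min(p,q)$.

## Appendix

**Proof of Theorem 2.** *Comparison with complex normal noise.* The substitution defining $\widehat F$ replaces a quadratic polynomial in $\boldsymbol\mu_h$ by the average, over $i\ne j$, of its symmetric biaffine form at $(\mathbf X_{hi},\mathbf X_{hj})$. It therefore commutes with translations. Put $\boldsymbol\epsilon_{hi}=\mathbf X_{hi}-\boldsymbol\mu_h$. Expanding about the true means gives

$$\widehat F(x)=\sum_{l\in\{0,1,2\}^H}\Big\langle c_l,\bigotimes_hU_{h,l_h}\Big\rangle .$$

Here the $c_l$ are Taylor coefficients, symmetric within each cell, and

$$U_{h,0}=1,\qquad U_{h,1}=\bar{\boldsymbol\epsilon}_h,\qquad U_{h,2}=\frac{\sum_{i\ne j}\boldsymbol\epsilon_{hi}\otimes\boldsymbol\epsilon_{hj}}{n_h(n_h-1)} .$$

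These three quantities are mutually orthogonal in $L_2$, and they are independent across cells. By (3), the second moment operators of $U_{h,1}$ and $U_{h,2}$ are at most $(n_h-1)^{-1}\mathbf I$ and $2(n_h-1)^{-2}\mathbf I$.

Let $\boldsymbol\xi_h$ be independent vectors of independent circular complex normal variables with variance $(n_h-1)^{-1}$. Then $1$, $\boldsymbol\xi_h$ and $\boldsymbol\xi_h\otimes\boldsymbol\xi_h$ are also orthogonal, and they attain these bounds on symmetric tensors. Tensor products preserve the order of positive semidefinite operators. Since $\mathbf W\mathbf D^{-1}\mathbf W^T=\mathbf I$, it follows that

$$\mathrm E|\widehat F(x)|^2\le\mathrm E\big|\det\{\mathbf I+z^2(\mathbf M+\mathbf G)^T(\mathbf M+\mathbf G)\}\big|^2, \tag{14}$$

where $z^2=x/\sqrt{pq}$ and $\mathbf G$ has independent standard complex normal entries. The transpose involves no conjugation.

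*Expansion of the determinant.* By orthogonal invariance take $\mathbf M$ diagonal. Put

$$\mathbf R=\begin{pmatrix}\mathbf I_p&-z\mathbf M^T\\ z\mathbf M&\mathbf I_q\end{pmatrix}^{-1},\qquad \mathcal G=\begin{pmatrix}\mathbf 0&-\mathbf G^T\\ \mathbf G&\mathbf 0\end{pmatrix}.$$

Call the first $p$ indices left vertices and the others right vertices. The determinant in (14), divided by $F(x)$, equals

$$\det(\mathbf I+z\mathcal G\mathbf R)=\sum_{|I|=|J|}z^{|I|}\det\mathcal G_{I,J}\,\det\mathbf R_{J,I}.$$

Expand $\det\mathcal G_{I,J}$ over the bijections $I\to J$ that send each vertex to the opposite side. Such a bijection is a disjoint union of directed cycles and $|I\setminus J|$ directed paths. Its monomial in the entries of $\mathbf G$ corresponds, up to sign, to the underlying undirected multigraph.

Distinct monomials are orthogonal. Each cycle of length two multiplies the second absolute moment of a monomial by two, and each other component has two orientations. By the Cauchy–Schwarz inequality,

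$$\mathrm E|\widehat F/F|^2\le\sum_{I,J}|z|^{2|I|}\,|\det\mathbf R_{J,I}|^2\,2^{|I\setminus J|}\sum_{\text{bijections}}2^{\#\text{cycles}}. \tag{15}$$

Suppose that $I$ has $a$ left and $b$ right vertices, so that $J$ has $b$ left and $a$ right vertices. Choose the images of the left vertices of $I$ first, which creates no cycle. Then choose the remaining images one at a time. At each step at most one choice closes a cycle. The inner sum in (15) is thus at most $a!\,(b+1)!$.

*Summation of the minors.* With $x_j=x\theta_j$, the matrix $\mathbf R$ is the direct sum of an identity matrix and the blocks

$$\frac1{1+x_j}\begin{pmatrix}1&\sqrt{x_j}\\-\sqrt{x_j}&1\end{pmatrix},$$

each joining a left and a right vertex. For a nonzero minor, each block is of one of two types. Either $I$ and $J$ agree on it, or they contain opposite single vertices of it. A block of the second type contributes $|x_j|/|1+x_j|^2$ to $|\det\mathbf R_{J,I}|^2$.

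Give both vertices of block $j$ the weight $\max(1,|1+x_j|^{-2})$, and give the other vertices weight one. A block of the first type contributes at most the product of the weights of its vertices in $I\cap J$. The total weights of the two sides are $p+\beta$ and $q+\beta$.

Let $I\setminus J$ have $i$ left and $i'$ right vertices. Then $I\cap J$ has the same number $l$ of vertices on each side, with $a=l+i$ and $b=l+i'$. The squared moduli of the minors with given $(l,i,i')$ sum to at most

$$\frac{(p+\beta)^l(q+\beta)^l}{l!\,l!}\,\frac{\gamma^{i+i'}}{i!\,i'!}.$$

Therefore (15) is at most

$$\sum_{l,i,i'\ge0}(l+1)\binom{l+i}{i}\binom{l+i'+1}{i'}u^lv^{i+i'}=\sum_{l\ge0}\frac{(l+1)u^l}{(1-v)^{2l+3}}=\frac{1-v}{\{(1-v)^2-u\}^2}.\qquad∎$$

The split determinant of Section 6 is affine in each half-cell mean, and so is unbiased. The comparison (14) holds for it with $\mathbf M+\sqrt2\,\mathbf G_1$ and $\mathbf M+\sqrt2\,\mathbf G_2$ as the two factors, where $\mathbf G_1,\mathbf G_2$ are independent. Each bijection now has its own monomial, so (4) holds with $(4u,2v)$ in place of $(u,v)$. This is Theorem 2 in the variables $2x$ and $\theta_j/2$, which accounts for the factor two.

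**Proof of Lemma 2.** *The function $f$.* Consider the entire function

$$\Psi(t)=\frac{\cos^2\sqrt{\kappa^2t/4-y^2}}{\cosh^2y}.$$

It is convex on $[0,s]$, with $\Psi(0)=1$, and it is at most $\cosh^{-2}y$ on $[s,\infty)$. Hence

$$0\le\Psi(t)\le1-\tanh^2y\,\min(1,t/s),\qquad t\ge0.$$

The identity $(\mathrm{Im}\sqrt t)^2=(|t|-\mathrm{Re}\,t)/2$ also gives $|\Psi(w^2)|\le Ce^{\kappa|\mathrm{Im}\,w|}$ for complex $w$.

Fix $\rho>1$ with $\kappa\sqrt\rho\,\pi/4<1$, and let $w(\zeta)=\sqrt\rho\,\mathrm{artanh}\sqrt{\zeta/\rho}$. On $|\zeta|<\rho$, the function $w^2$ is holomorphic and $|\mathrm{Im}\,w|\le\sqrt\rho\,\pi/4$. Also $w^2(\theta)\ge\theta$ for $0\le\theta<\rho$. For a fixed $\eta>0$ put $\Gamma(\zeta)=e^{-\eta Lw^2}\Psi(L^2w^2)$. Then

$$|\Gamma|\le C\exp\big[L\{\kappa|\mathrm{Im}\,w|+\eta(\mathrm{Im}\,w)^2-\eta(\mathrm{Re}\,w)^2\}\big]. \tag{16}$$

Choose $\eta$ so small that $|\Gamma|\le Ck^{1-c}$ on the whole disc.

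Fix $1<\rho_1<\rho_2<\rho$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to one on $|\zeta|\le\rho_1$ and to zero on $|\zeta|\ge\rho_2$. Set $g=\chi\,\mathrm{Re}\,\Gamma$ and $f=1-g$. On $[0,\infty)$, $f$ has the stated properties.

*The statistic.* Let $\Delta$ be the Laplacian, and let integrals be with respect to area. Since $(2\pi)^{-1}\log|\zeta|$ is the fundamental solution of $\Delta$,

$$\sum_jf(\theta_j)=-\frac1{2\pi}\int\log|F(-1/\zeta)|\,\Delta g(\zeta). \tag{17}$$

The function $\Delta g$ has integral zero and is supported on the annulus $\mathcal A=\{\rho_1\le|\zeta|\le\rho_2\}$. By Cauchy's estimates, $|\Delta g|\le Ck^{1-c}$.

The expression in braces in (16) is negative on $[\rho_1,\rho_2]$, and hence on a neighborhood of this segment. So there is a fixed $\phi>0$ such that $|\Delta g|\le Ck^{-c}$ when $|\arg\zeta|<\phi$. Let $K=\mathcal A\cap\{|\arg\zeta|\ge\phi\}$. Let $\omega$ equal $\Delta g$ minus its average over $K$ on $K$, and zero elsewhere. Define

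$$T_s=-\frac1{2\pi}\int_K\log|\widehat F(-1/\zeta)|\,\omega(\zeta).$$

The difference $\omega-\Delta g$ has integral zero and is $O(k^{-c})$ on $\mathcal A$. Moreover, by local integrability of the logarithm,

$$\int_{\mathcal A}\Big|\log\frac{|1-\theta/\zeta|}{1+\theta}\Big|\le C\min(1,\theta),\qquad\theta\ge0 .$$

Replacing $\Delta g$ by $\omega$ thus changes (17) by $O(k^{1-c})$. As $|\omega|\le Ck^{1-c}$, it remains to prove that $\int_K|\log|\psi(-1/\zeta)||=O_P(1)$, where now $\psi=\widehat F/F$.

*The stochastic error.* Fix $b\in(1/\rho_1,1)$. The domain $\Omega=\{0<|x|<b,\ |\arg x|<\pi-\phi/2\}$ contains the compact set $-1/K$. On $\Omega$ we have $|1+x\theta|\ge c(1+|x|\theta)$, so

$$\beta+\gamma\le C\sum_j\min(1,\theta_j)=o(\min(p,q)).$$

By Theorem 2, $\mathrm E\int_\Omega|\psi|^2\le C$ for large $k$. Given $\epsilon>0$, (5) and Markov's inequality then provide a point $x_1\in(0,b)$ and a constant $C_\epsilon$ such that, with probability at least $1-\epsilon$,

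$$\int_\Omega|\psi|^2\le C_\epsilon,\qquad|\psi(x_1)|\ge1/2 .$$

For holomorphic $\psi$ with these two properties, the functions $\log|\psi|$ are subharmonic and locally uniformly bounded above. A sequence of such functions on a domain either tends to $-\infty$ locally uniformly or has a subsequence converging in $L_1^{\rm loc}$ (Hörmander (1990), Theorem 4.1.9). The bound at $x_1$ excludes the first possibility. The family is therefore bounded in $L_1(-1/K)$. ∎

The proof of Lemma 3 needs two finite spectra of different sizes whose power sums nearly agree.

**Lemma 4.** *Let $y,\kappa,\theta_*$ be as in Lemma 3. There are $\rho\in(0,1)$, $c_1>0$ and, for large $k$, finite multisets $A_0,A_1\subset(0,\rho]$ with $|A_0|\sim L^5$ and $|A_1|\sim L^5\coth^2y$, such that all but $O(L^4)$ elements of $A_1$ are at least $\theta_*$, and*

$$\Big|\sum_{\vartheta\in A_1}\vartheta^l-\sum_{\vartheta\in A_0}\vartheta^l\Big|\le k^{-1-c_1}\rho^{l/2},\qquad l\ge1. \tag{18}$$

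**Proof.** *Two measures.* Choose $\kappa_1\in(4/\pi,\kappa)$ and $\rho\in(\kappa_1^2/\kappa^2,1)$, and put $b=\kappa_1L$. For $j\in\mathbb Z$ let $z_j=(4y^2+\pi^2j^2)^{1/2}$. Place mass $4y\coth y\cdot L^5/z_j^2$ at the point $\rho\tanh^2(z_j/b)$. For large $k$, all these points lie in $[\theta_*,\rho]$.

Let $\nu_0$ collect the masses with odd $j$, and $\nu_1$ those with even $j$. The partial fraction expansions

$$\sum_{j\ \rm odd}z_j^{-2}=\frac{\tanh y}{4y},\qquad\sum_{j\ \rm even}z_j^{-2}=\frac{\coth y}{4y}$$

show that their total masses are $L^5$ and $L^5\coth^2y$.

For $l\geq1$ let $\Phi_l(t)=w^{-2}\tanh^{2l}w$, where $w^2=t^2+4y^2/b^2$. Here $|\mathrm{Im}\,w|\le|\mathrm{Im}\,t|$, and $|\tanh w|\le1$ when $|\mathrm{Im}\,w|\le\pi/4$. So $\Phi_l$ is holomorphic on the strip $|\mathrm{Im}\,t|\le\pi/4$, with $|\Phi_l(t)|\le C/(1+|t|^2)$ uniformly in $l$. Shifting the contour shows that its Fourier transform satisfies $|\widehat\Phi_l(\xi)|\le Ce^{-\pi|\xi|/4}$. By Poisson summation,

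$$\sum_j(-1)^j\Phi_l(\pi j/b)=\frac b\pi\sum_{i\ \rm odd}\widehat\Phi_l(ib)=O\big(Lk^{-\kappa_1\pi/4}\big).$$

Consequently

$$\Big|\int\vartheta^l\,d(\nu_1-\nu_0)\Big|\le CL^4\rho^lk^{-\kappa_1\pi/4},\qquad l\ge1, \tag{19}$$

and $\kappa_1\pi/4>1$.

*Integer masses.* Let $m=\lceil L^2\rceil$. Replace each $\nu_i$ by its $m$-point Gaussian quadrature. This has positive weights and nodes in $[\theta_*,\rho]$, and it preserves the moments of orders $0,\dots,2m-1$. For a node $\vartheta$ of weight $e$, put $\lfloor e\rfloor$ copies of $\vartheta$ into $A_i$.

To treat a fractional part $a\in(0,1)$, note that $(1-z)^{-a}=\mathrm E(1-zV)^{-1}$ for $V\sim\mathrm{Beta}(a,1-a)$. Apply $m$-point Gaussian quadrature to the law of $V$, with nodes $v_j\in(0,1)$ and weights $\omega_j>0$. This gives

$$(1-z)^{-a}+O(z^{2m})=\sum_{j=1}^m\frac{\omega_j}{1-zv_j}=\frac{\prod_{j<m}(1-zv_j')}{\prod_{j\le m}(1-zv_j)}.$$

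Here $v'_j\in(0,1)$, because the sum has a zero between consecutive poles. Taking logarithms gives $\sum_jv_j^l-\sum_j(v_j')^l=a$ for $1\le l<2m$. Put the points $\vartheta v_j$ into $A_i$ and the points $\vartheta v'_j$ into $A_{1-i}$.

These corrections add $O(m^2)=O(L^4)$ elements in all. For $l<2m$, the difference of the power sums equals the integral in (19). For $l\ge2m$, each power sum is at most $CL^5\rho^m\rho^{l/2}$. Both bounds imply (18). ∎

We use three standard facts about a standard normal vector or matrix (Ledoux (2001); Davidson and Szarek (2001), Theorem II.13). Here $\Phi$ is the standard normal distribution function.

(G1) If $T$ is centered and $b$-Lipschitz, then $\mathrm Ee^{tT}\le e^{t^2b^2/2}$ for all real $t$.

(G2) If a set has probability $\Phi(a)$, its $t$-neighborhood has probability at least $\Phi(a+t)$.

(G3) For an $n\times r$ matrix with $r\le n$, all singular values are within $\sqrt r+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$.

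**Proof of Lemma 3.** We first construct two close laws for $\mathbf Z$, and then show that each is nearly a normal location mixture. Transposing and relabeling if necessary, let $\mathbf Z$ be $p\times q$ with $p\le q$. Take $A_i$ and $\rho$ from Lemma 4, and put $r_i=|A_i|$ and $r=\max(r_0,r_1)=O(L^5)$.

Define $\eta>0$ by $2+\eta=\rho^{1/4}+\rho^{-1/4}$, and set

$$\mathbf S=\frac{\mathbf Z\mathbf Z^T-(p+q)\mathbf I}{\sqrt{pq}},\qquad\mathcal Z=\{\|\mathbf S\|\le2+\eta\},\qquad\mathcal Z'=\{\|\mathbf S\|\le2+\eta/2\}.$$

Let $P_{\mathbf M}$ be the law of $\mathbf M+\mathbf E$. By (G3), $P_{\mathbf 0}(\mathcal Z')\ge1-2e^{-cp}$.

*Two close laws.* For $\vartheta\in(0,\rho]$ let $w_\vartheta=\vartheta+1/\vartheta\ge\rho+1/\rho>2+\eta$. Define $Q_i$ by

$$\frac{dQ_i}{dP_{\mathbf 0}}\propto1_{\mathcal Z}\prod_{\vartheta\in A_i}\det(w_\vartheta\mathbf I-\mathbf S)^{-1/2}.$$

Let $\psi_i(t)=-\frac12\sum_{\vartheta\in A_i}\log(w_\vartheta-t)$ for $|t|\le2+\eta$, extended continuously by constants. The density is proportional to $1_{\mathcal Z}e^{T_i}$, where $T_i$ is $\mathrm{tr}\,\psi_i(\mathbf S)$ centered under $P_{\mathbf 0}$.

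Suppose that $\psi$ is $b$-Lipschitz and constant on each side of $[-2-\eta,2+\eta]$. Then $\sigma\mapsto\psi((\sigma^2-p-q)/\sqrt{pq})$ is $Cb/\sqrt p$-Lipschitz. The vector of singular values is a 1-Lipschitz function of a matrix in Frobenius norm. Hence $\mathrm{tr}\,\psi(\mathbf S)$ is $Cb$-Lipschitz in $\mathbf Z$.

For $\psi_i$ we may take $b=Cr$. By (G1), under $P_{\mathbf 0}$ we have $\mathrm Ee^{2T_i}\le e^{Cr^2}$ and $\mathrm E(1_{\mathcal Z}e^{T_i})\ge e^{-Cr}$. So, for every event $\mathcal B$,

$$Q_i(\mathcal B)\le e^{Cr^2}P_{\mathbf 0}(\mathcal B)^{1/2}. \tag{20}$$

Since $r^2=o(p)$, this gives $Q_i(\mathcal Z')\ge1-e^{-cp}$.

Next, $(w_\vartheta-t)^{-1}=\sum_{l\ge1}U_{l-1}(t/2)\vartheta^l$, where the $U_l$ are the Chebyshev polynomials of the second kind. They satisfy $|U_{l-1}(t/2)|\le l\rho^{-l/4}$ for $|t|\le2+\eta$. By (18), $\psi_1-\psi_0$ is $Ck^{-1-c_1}$-Lipschitz.

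By (G1) and (20), the event $|T_1-T_0|>k^{-1-c_1/2}$ thus has probability at most $2\exp(Cr^2-ck^{c_1})=o(1/k)$ under both $Q_0$ and $Q_1$. Off this event, $dQ_1/dQ_0$ is a constant times $1+o(1/k)$. Integration shows that the constant is $1+o(1/k)$. Hence $Q_0$ and $Q_1$ are at total variation distance $o(1/k)$.

*The priors.* Draw $\mathbf Z$ from $Q_i$. Given $\mathbf Z$, draw independently for each element $\vartheta$ of $A_i$

$$\mathbf u_\vartheta\sim N\big(\mathbf 0,(pq)^{-1/2}(w_\vartheta\mathbf I-\mathbf S)^{-1}\big),\qquad\mathbf v_\vartheta\mid\mathbf u_\vartheta\sim N(\mathbf Z^T\mathbf u_\vartheta,\mathbf I_q).$$

Let $\mathbf U$ and $\mathbf V$ have these columns, and let $\pi_i$ be the law of $\mathbf M=\mathbf U\mathbf V^T$. Property (i) is immediate.

In the joint density of $(\mathbf Z,\mathbf U,\mathbf V)$ the determinants cancel, and so do the terms $\|\mathbf Z^T\mathbf u_\vartheta\|^2$. What remains is a function of $(\mathbf U,\mathbf V)$ multiplied by

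$$1_{\mathcal Z}\exp\{-\tfrac12\|\mathbf Z\|_F^2+\langle\mathbf M,\mathbf Z\rangle\}.$$

So the law of $\mathbf Z$ given $\mathbf M$ is $P_{\mathbf M}$ conditioned on $\mathcal Z$.

This conditioning is negligible. Since $Q_i(\mathcal Z')\ge1-e^{-cp}$, Markov's inequality gives $P_{\mathbf M}(\mathcal Z)\le2P_{\mathbf M}(\mathcal Z')$ outside a set of $\pi_i$-probability $2e^{-cp}$. For such $\mathbf M$ write $P_{\mathbf M}(\mathcal Z')=\Phi(a)$. The set $\mathcal Z$ contains the Frobenius neighborhood of $\mathcal Z'$ of radius $t=c\sqrt p$, so (G2) gives

$$\Phi(a+t)\le P_{\mathbf M}(\mathcal Z)\le2\Phi(a).$$

By log-concavity, $\Phi(a+t)/\Phi(a)$ decreases in $a$. At $a=-1$ it exceeds two once $t\ge1$. Thus $a>-1$, and $P_{\mathbf M}(\mathcal Z)\ge\Phi(t-1)\ge1-e^{-cp}$. The mixture $\int P_{\mathbf M}\,d\pi_i$ is therefore within $Ce^{-cp}=o(1/k)$ of $Q_i$. This proves (iii).

*The singular values.* Consider the sum of a fixed matrix and a standard normal matrix, both with $n\ge k$ rows and at most $r$ columns. Project onto an $(n-r)$-dimensional subspace orthogonal to the columns of the fixed matrix, and apply (G3) with $t=L$. With probability $1-o(1/k)$, the smallest singular value of the sum is at least $(1-o(1))\sqrt n$.

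Conditionally on $(\mathbf Z,\mathbf U)$ this applies to $\mathbf V$, and gives $\mathbf M\mathbf M^T\succeq(1-o(1))\,q\,\mathbf U\mathbf U^T$.

Let $\mathbf U'$ consist of the $r_1-O(L^4)$ columns of $\mathbf U$ with $\vartheta\ge\theta_*$. Given $\mathbf Z$, these are independent normal vectors with covariance at least $v_*\mathbf I$, where

$$v_*=(pq)^{-1/2}(\theta_*^{-1}+C)^{-1}\sim\theta_*/\sqrt{pq}.$$

So $\mathbf U'/\sqrt{v_*}$ is distributed as the sum of a standard normal matrix and an independent matrix. With probability $1-o(1/k)$, all squared singular values of $\mathbf U'$ are then at least $(1-o(1))pv_*$. Since $\mathbf U\mathbf U^T\succeq\mathbf U'\mathbf U'^T$ and $pqv_*\sim\theta_*\sqrt{pq}$, property (ii) follows. ∎

## References

Anderson, T. W. (1951). Estimating linear restrictions on regression coefficients for multivariate normal distributions. *Ann. Math. Statist.* **22**, 327-351.

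Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* **27**, 1115-1122.

Bai, Z. D. and Yin, Y. Q. (1988). Convergence to the semicircle law. *Ann. Probab.* **16**, 863-875.

Bao, Z., Cheong, K. M., Li, Y. and Qiu, J. (2026). Spike estimation from heteroscedastic noise via random splitting. arXiv:2609.11169.

Benaych-Georges, F. and Nadakuditi, R. R. (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.* **111**, 120-135.

Bordenave, C., Chafaï, D. and García-Zelada, D. (2022). Convergence of the spectral radius of a random matrix through its characteristic polynomial. *Probab. Theory Related Fields* **182**, 1163-1181.

Bura, E. (2003). Using linear smoothers to assess the structural dimension of regressions. *Statist. Sinica* **13**, 143-162.

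Bura, E. and Cook, R. D. (2001). Extending sliced inverse regression: the weighted chi-squared test. *J. Amer. Statist. Assoc.* **96**, 996-1003.

Bura, E. and Yang, J. (2011). Dimension estimation in sufficient dimension reduction: a unifying approach. *J. Multivariate Anal.* **102**, 130-142.

Cai, T., Ma, Z. and Wu, Y. (2015). Optimal estimation and rank detection for sparse spiked covariance matrices. *Probab. Theory Related Fields* **161**, 781-815.

Carpentier, A. and Nickl, R. (2015). On signal detection and confidence sets for low rank inference problems. *Electron. J. Statist.* **9**, 2675-2688.

Carpentier, A. and Verzelen, N. (2019). Adaptive estimation of the sparsity in the Gaussian vector model. *Ann. Statist.* **47**, 93-126.

Chen, Q. and Fang, Z. (2019). Improved inference on the rank of a matrix. *Quant. Econom.* **10**, 1787-1824.

Chen, Y., Cheng, C. and Fan, J. (2021). Asymmetry helps: eigenvalue and eigenvector analyses of asymmetrically perturbed low-rank matrices. *Ann. Statist.* **49**, 435-458.

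Cook, R. D. (1998). *Regression Graphics*. Wiley, New York.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317-366. North-Holland, Amsterdam.

Eaton, M. L. and Tyler, D. E. (1994). The asymptotic distribution of singular values with applications to canonical correlations and correspondence analysis. *J. Multivariate Anal.* **50**, 238-264.

Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I*. 2nd edition. Springer, Berlin.

Jung, J. H., Chung, H. W. and Lee, J. O. (2023). Detection problems in the spiked matrix models. arXiv:2301.05331.

Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. *Ann. Statist.* **45**, 2218-2247.

Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. American Mathematical Society, Providence.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113**, 221-253.

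Li, K. C. (1991). Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* **86**, 316-342.

Marchenko, V. A. and Pastur, L. A. (1967). Distribution of eigenvalues for some sets of random matrices. *Math. USSR-Sb.* **1**, 457-483.

Onatski, A., Moreira, M. J. and Hallin, M. (2014). Signal detection in high dimension: the multispiked case. *Ann. Statist.* **42**, 225-254.

Thépaut, S. and Verzelen, N. (2021). Optimal estimation of Schatten norms of a rectangular matrix. arXiv:2111.13551.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* **47**, 857-883.
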